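# Exact and Efficient Nonparametric Tests for Clustered Multivariate Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Score tests that compare several groups of clustered multivariate observations are usually calibrated by a limiting chi-square distribution. We strengthen the limit theorem of Nevalainen, Larocque, Oja and Pörsti (2010) in three ways. First, for any score and weights we construct a randomized statistic whose null distribution is exactly chi-square at every sample size, under arbitrary dependence within clusters. Second, we find the necessary and sufficient condition on the design for the chi-square limit of the standardized score to hold throughout the model. Under this same condition the exact statistic is asymptotically equivalent to the usual one. Third, for bounded cluster sizes we find the largest noncentrality parameter attainable in the model and construct an exactly chi-square statistic that attains it. No symmetry or exchangeability is assumed beyond the pairwise condition of the original model.

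**Key words and phrases:** clustered data; exact test; semiparametric efficiency; spatial signs and ranks.

## 1 Introduction

Sign and rank tests have been adapted to clustered data for both univariate responses (Rosner, Glynn and Lee 2003; Datta and Satten 2005) and multivariate responses (Larocque, Nevalainen and Oja 2007). Nevalainen, Larocque, Oja and Pörsti (2010), henceforth NLOP, treated a general score function in a model that restricts only the marginal and pairwise distributions of the errors. Their main theorem (Results 4.1 and 4.2) gives a central chi-square limit for a several samples statistic $Q^2$ under the null hypothesis, and a noncentral limit under local alternatives.

Later work gives sufficient conditions for normal limits with growing clusters (Hansen and Lee 2019; Djogbenou, MacKinnon and Nielsen 2019) and bounds the level error of multivariate sign-flipping tests (Andreella and Finos 2026). These calibrations are approximate. Permutation tests are exact, but they need an invariance of the joint distribution that pairwise assumptions do not supply.

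Without invariance, the closest results concern the mean of bounded i.i.d. variables. For that problem there are procedures with level at most $\alpha$ and no first-order loss of efficiency (Romano and Wolf 2000; Austern and Mackey 2022; Martinez-Taboada and Ramdas 2026). Zhang, Ramdas and Wang (2024) study when exactly uniform $p$-values exist for composite hypotheses. Here we obtain an exact null distribution together with efficiency, although the marginal distribution and the dependence within clusters are unknown.

Let $\mathbf Y=(y_1,\ldots,y_n)'$ contain $p$-variate observations from $c\ge2$ groups and $d$ clusters of sizes $m_1,\ldots,m_d$. We write $i\in g$ if observation $i$ lies in cluster $g$. The model is
$$\mathbf Y=\mathbf 1_n\mu'+\mathbf X\boldsymbol\Delta'+\mathbf E,$$
where $\mathbf X$ indicates the groups and $\boldsymbol\Delta=(\delta_1,\ldots,\delta_c)$. Stack the differences $\delta_k-\delta_c$, $k<c$, into a vector $\theta$ of dimension $r=p(c-1)$. We absorb $\mu+\delta_c$ into the errors and test $H_0:\theta=0$.

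Limits are taken as $n\to\infty$ with $p$ and $c$ fixed. We write $|\cdot|$ for the Euclidean or operator norm, $C$ for constants that do not depend on $n$, and $\chi^2_{r,\alpha}$ for the upper $\alpha$ quantile of $\chi^2_r$. Inequalities between symmetric matrices refer to the positive semidefinite order.

Section 2 states the assumptions. Section 3 shows, in the one-sample case, how a sum of bounded vectors can be turned into an exactly normal vector. Section 4 gives the exact several samples test and the necessary and sufficient design condition. Section 5 gives the efficient test.

## 2 A Semiparametric Linear Model

The errors follow the model of NLOP.

**Assumption 2.1** *Distribution of the errors.*

- (D1) All rows of $\mathbf E$ have the same distribution $F$.
- (D2) All ordered pairs of distinct rows from a common cluster have the same distribution $F_2$.
- (D3) The clusters are mutually independent.

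Distributions of three or more rows are unrestricted and may differ between clusters.

Let $w_i\ge0$ be nonrandom weights with sum $n$, and let $x_i$ contain the indicators of the first $c-1$ groups. Put
$$a_i=\frac{w_i}{\sqrt n}\Big(x_i-\frac1n\sum_jw_jx_j\Big),\qquad b_g=\sum_{i\in g}a_i,\qquad v_g=\sum_{i\in g}|a_i|^2 .$$
Then $\sum_ia_i=0$. We exclude the case in which all $a_i$ vanish. The next assumption is used only for limits, and it follows from the design assumptions of NLOP.

**Assumption 2.2** *Design.* The eigenvalues of $D=\sum_ia_ia_i'$ are bounded away from zero and infinity, and $\sum_g|b_g|^2$ is bounded.

A score is a function $T:\mathbb R^p\to\mathbb R^p$, possibly depending on $F$, with $\int T\,dF=0$ and $\|T\|_F^2=\int|T|^2dF<\infty$. Under $H_0$ define
$$U=\sum_ia_i\otimes T(y_i),\qquad V=\operatorname{Cov}(U),\qquad S=V^{-1/2}U .$$
A *null sequence* is a sequence of distributions satisfying $H_0$ and (D1)–(D3), in which $F$ and $F_2$ are fixed and the eigenvalues of $V$ are bounded away from zero. The statistic of NLOP uses estimated scores and an estimate of $V$, and its limits are derived from the expansion
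$$Q^2=|S|^2+o_p(1).\tag{1}$$
We therefore compare our statistics with $|S|^2$. Each comparison carries over to $Q^2$ whenever (1) holds.

**Assumption 2.3** *Estimation of the score.* An estimate $\hat T_k$, computed from $k$ independent observations from $F$, satisfies $\int\min(|\hat T_k-T|^2,\sqrt k)\,dF\to0$ in probability as $k\to\infty$.

For the centered identity score and the spatial rank score, the empirical versions have $E\|\hat T_k-T\|_F^2=O(1/k)$. For the spatial sign score the assumption follows by dominated convergence, provided the spatial median is unique and is not an atom of $F$. It also holds whenever $\int|\hat T_k-T|\,dF=O_p(k^{-1/2})$, because $\min(x^2,\sqrt k)\le k^{1/4}x$ for $x\ge 0$. This covers smooth scores with a root-$k$ consistent centering.

One consequence of (D1) and (D2) is used repeatedly. Under $H_0$, for any vectors $e_i$ and any square-integrable $h$,
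$$E\Big|\sum_{i\in g}e_i\otimes h(y_i)\Big|^2\le2\|h\|_F^2\Big(\sum_{i\in g}|e_i|^2+\Big|\sum_{i\in g}e_i\Big|^2\Big).\tag{2}$$
Indeed, the left side equals $(\|h\|_F^2-\gamma)\sum|e_i|^2+\gamma|\sum e_i|^2$, where $\gamma=\int h(y)'h(z)\,dF_2(y,z)$ and $|\gamma|\le\|h\|_F^2$.

## 3 One-Sample Case

Let $\xi_1,\ldots,\xi_N$ be independent vectors in $\mathbb R^r$ with $|\xi_t|\le\beta$, where $\beta>0$ is known. We seek a vector that is exactly standard normal when all $E\xi_t=0$ and that lies close to $\sum_t\xi_t$.

The construction tilts a normal density once for each observation. Such tilts underlie stochastic localization (Eldan 2013; Chen and Eldan 2022). At each point the density evolves like the capital of a bettor in a fair game (Shafer and Vovk 2001).

Write $[x]_k$ for the projection of $x$ onto the ball of radius $k$ about the origin. It is the gradient of Huber's loss $\rho_k(x)$, which equals $|x|^2/2$ for $|x|\le k$ and $k|x|-k^2/2$ otherwise. Note that
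$$|[x]_k|^2\le2\rho_k(x)\le|x|^2.\tag{3}$$
Let $\varphi_0$ be the $N_r(0,I)$ density. For $t=1,\ldots,N$ put $\gamma_t=N/(N-t+1)$ and $k_t=1/(2\beta\gamma_t)$. Let $\mu_t$ minimize $\int\rho_{k_t}(z-\mu)\varphi_{t-1}(z)\,dz$ over $\mu$, and define
$$\lambda_t(z)=\gamma_t[z-\mu_t]_{k_t},\qquad \varphi_t(z)=\varphi_{t-1}(z)\{1+\lambda_t(z)'\xi_t\}.$$
We have $|\lambda_t'\xi_t|\le1/2$, and the first-order condition for $\mu_t$ is $\int\lambda_t\varphi_{t-1}=0$. By induction, $\varphi_t$ is a positive probability density bounded by $(3/2)^t\varphi_0$, and each $\mu_t$ is unique by strict convexity. Given the data, draw $G$ from $\varphi_N$.

**Result 3.1** *Suppose that $E\xi_t=0$ for all $t$. Then $G\sim N_r(0,I)$ exactly. Moreover, let $\Gamma_t=\operatorname{Cov}(\xi_t)$ and $\omega=\max_t|\sum_{u\le t}\Gamma_u-(t/N)I|$. If $\beta+\omega\le1$, then*
$$E\Big|G-\sum_t\xi_t\Big|^2\le29\,r^{5/2}(\beta+\omega)^{1/3}.$$

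*Proof.* The function $\lambda_t$ depends only on $\xi_1,\ldots,\xi_{t-1}$, so $\varphi_t(z)$ is a martingale for each $z$. Hence, for every integrable $H$,
$$E\,H(G,\xi_1,\ldots,\xi_t)=E\int H(z,\xi_1,\ldots,\xi_t)\varphi_t(z)\,dz.\tag{4}$$
The case $t=0$ is the first assertion.

For the second assertion we bound $EG'\xi_t$ from below, using the argument behind the van Trees inequality (Gill and Levit 1995). Write $\lambda_t$ for $\lambda_t(G)$. By (4) and $\int\lambda_t\varphi_{t-1}=0$,
$$EG'\xi_t=EG'\Gamma_t\lambda_t=E(G-\mu_t)'\Gamma_t\lambda_t\ge\gamma_t^{-1}E\lambda_t'\Gamma_t\lambda_t\ge0.\tag{5}$$
The first inequality holds because $\gamma_t(G-\mu_t)$ is $\lambda_t$ times a scalar that is at least one. By (3), (4) and the minimizing property of $\mu_t$,
$$E|\lambda_t|^2\le2\gamma_t^2E\rho_{k_t}(G-\mu_t)\le2\gamma_t^2E\rho_{k_t}(G)\le r\gamma_t^2.\tag{6}$$

Let $J_t$ be the Jacobian of $\lambda_t(\cdot)$ at $G$. It is symmetric, with $0\le J_t\le\gamma_tI$, and it equals $\gamma_tI$ unless $2\beta|\lambda_t|=1$. Considering the two cases gives
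$$J_t\ge\gamma_t(1-2\beta|\lambda_t|)I,\qquad
(1+2\beta|\lambda_t|)J_t\Gamma_tJ_t\le\gamma_t^2\Gamma_t+4\beta|\lambda_t|\gamma_t^2(\operatorname{tr}\Gamma_t)I.\tag{7}$$
Put
$$\sigma_t=\nabla\log\varphi_{t-1}(G)=-G+\sum_{u<t}\frac{J_u\xi_u}{1+\lambda_u'\xi_u}.$$
By (4), the $u$th summand has mean zero given $G,\xi_1,\ldots,\xi_{u-1}$, so all terms are uncorrelated. Since $(1+x)^{-1}\le1+2|x|$ for $|x|\le1/2$, (4) also shows that its second moment matrix is at most $E(1+2\beta|\lambda_u|)J_u\Gamma_uJ_u$. Using (6), (7) and $\sum_u\operatorname{tr}\Gamma_u\le2r$, we get
$$E\sigma_t\sigma_t'\le I+\sum_{u<t}\gamma_u^2\Gamma_u+8r^{3/2}\beta\gamma_t^3I
\le(\gamma_t+2\omega\gamma_t^2+8r^{3/2}\beta\gamma_t^3)I.$$
The last step uses summation by parts, together with $\gamma_1=1$ and $\gamma_u^2/N\le\gamma_{u+1}-\gamma_u$.

Integration by parts gives $E\lambda_t\sigma_t'=-EJ_t$. Since $E(\lambda_t+\sigma_t)(\lambda_t+\sigma_t)'\ge0$, it follows that
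$$E\lambda_t\lambda_t'\ge2EJ_t-E\sigma_t\sigma_t'\ge\gamma_t\{1-12r^{3/2}(\beta+\omega)\gamma_t^2\}I.\tag{8}$$

Let $\delta=(\beta+\omega)^{1/3}$. For $t\le\lceil(1-\delta)N\rceil$ we have $\gamma_t\le1/\delta$, and the traces of these $\Gamma_t$ add up to at least $r(1-2\delta)$. By (5) and (8),
$$EG'\sum_t\xi_t\ge r(1-2\delta)_+(1-12r^{3/2}\delta)_+\ge r(1-14r^{3/2}\delta).$$
Finally, $E|G|^2=r$ and $E|\sum_t\xi_t|^2\le r(1+\delta)$. Expanding the square proves the bound. ∎

## 4 Several Samples Case

The designs that can be handled are described by one number,
$$\eta_n=\min_{\bar a}\ \max\Big\{\max_g\sum_{i\in g}|\bar a_i|,\ \sum_i|a_i-\bar a_i|^2\Big\}.$$
The minimum is over all $\bar a_1,\ldots,\bar a_n$ with $\sum_{i\in g}\bar a_i=b_g$ for every $g$. It is attained and positive. Thus $\eta_n$ is small if, after a slight change of the coefficients, every cluster has small total weight. For bounded weights, the choice $\bar a=a$ gives $\eta_n\le C\max_gm_g/\sqrt n$.

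### 4.1 Testing

Result 3.1 needs bounded vectors whose null means are exactly zero, and estimated scores do not have this property. We therefore estimate the score on a few clusters, arrange the other clusters into blocks, and center within each block.

Let $\bar a$ be a minimizer, and put
$$\eta=\min(\eta_n,1/4),\qquad \ell_g=\sum_{i\in g}|\bar a_i|,\qquad \Lambda=\sum_g\ell_g,\qquad N=1+\lfloor\Lambda/\sqrt\eta\rfloor.$$

1. Allocate the clusters independently of each other and of the data. A cluster goes to a pilot set $\mathcal P_1$ with probability $\eta$. If it does not, it goes to a second pilot set $\mathcal P_2$ with probability $\eta$. Otherwise it goes to one of $N$ blocks, chosen uniformly. Let $M_t$ be the sum of $\ell_g$ over block $t$. Retain the block if $\sqrt\eta/2\le M_t\le2\sqrt\eta$.

2. Compute $\hat T$ from the first observation of each cluster in $\mathcal P_1$, with $\hat T=0$ if this set is empty. Put
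$$h=[\hat T]_{\eta^{-1/8}},\qquad u_g=\sum_{i\in g}\bar a_i\otimes h(y_i),\qquad \hat V=\frac1\eta\sum_{g\in\mathcal P_2}u_gu_g'+\eta^{1/4}I.$$

3. For a retained block $t$, with sums taken over its observations, put
$$\bar h_t=\frac1{M_t}\sum_i|\bar a_i|h(y_i),\qquad \zeta_t=\sum_i\bar a_i\otimes\{h(y_i)-\bar h_t\}.$$
For the other blocks put $\zeta_t=0$.

4. Apply Section 3 to $\xi_t=\hat V^{-1/2}\zeta_t$ with $\beta=4\eta^{1/4}$. Let $\tilde Q^2=|G|^2$.

The bound in step 4 is valid because $|\xi_t|\le\eta^{-1/8}\cdot2\eta^{-1/8}\cdot2\sqrt\eta$.

**Result 4.1**

*(a) Under $H_0$, (D1) and (D3), $G\sim N_r(0,I)$ and $\tilde Q^2\sim\chi^2_r$ exactly. This holds for every design, every sample size and every estimate $\hat T$.*

*(b) Suppose that Assumptions 2.2 and 2.3 hold and that $\eta_n\to0$. Then $G-S\to0$ and $\tilde Q^2-|S|^2\to0$ in probability under every null sequence, and under every sequence of alternatives contiguous to it.*

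*Proof.* Let $\mathcal G$ be the $\sigma$-field generated by the allocation and the pilot data. Given $\mathcal G$, the blocks are independent, $h$ and $\hat V$ are fixed, and each $h(y_i)$ in a block has mean $\int h\,dF$. Hence $E(\xi_t\mid\mathcal G)=0$, and Result 3.1 proves (a).

For (b) it suffices to treat a null sequence, since contiguity preserves convergence to zero in probability. For large $n$ we have $\eta=\eta_n$, and Assumption 2.2 also holds for $\bar a$. From $\ell_g\le\eta$ and $\sum_g\ell_g^2\ge\sum_i|\bar a_i|^2\ge1/C$ we get $d\ge1/(C\eta^2)$ and $\Lambda\ge1/(C\eta)$. In particular $N\to\infty$ and $\Lambda/N\sim\sqrt\eta$.

Let $u_g^0=\sum_{i\in g}\bar a_i\otimes T(y_i)$. By (2) and Minkowski's inequality, $V$ is bounded and
$$E\Big|U-\sum_gu_g^0\Big|^2\le C\eta,\qquad\sum_gE|u_g^0|^2\le C,\qquad\max_gE|u_g^0|^2\le C\eta^2.\tag{9}$$

*The score.* The size $k$ of $\mathcal P_1$ is binomial with mean at least $1/(C\eta)$. With probability tending to one, $\sqrt k\ge4\eta^{-1/4}$, and then
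$$|h-[T]_{\eta^{-1/8}}|^2\le\min(|\hat T-T|^2,\sqrt k).$$
Assumption 2.3 and dominated convergence give $\|h-T\|_F\to0$ in probability. The same holds for $h_0=h-\int h\,dF$.

*Unused clusters.* Suppose that cluster $g$ is allocated to block $t$. Then $M_t-\ell_g$ has mean $(1-\eta)^2(\Lambda-\ell_g)/N\sim\sqrt\eta$ and variance at most $\eta\Lambda/N\le\eta^{3/2}$. By Chebyshev's inequality, each cluster lies outside the retained blocks with probability at most $C\sqrt\eta$. Therefore
$$E\sum_{g\text{ unused}}\operatorname{tr}\operatorname{Cov}(u_g^0)\le C\sqrt\eta.\tag{10}$$

*The covariance estimate.* Condition on $\mathcal P_1$ and its data. The conditional mean of $\hat V-\eta^{1/4}I$ is the sum of the second moment matrices of $u_g$ over $g\notin\mathcal P_1$. By (2) applied to $h-T$, and by (9) and (10), this sum is $V+o_p(1)$. Since $|u_g|\le\eta^{7/8}$, each entry of $\hat V$ has conditional variance at most $\eta^{-1}\eta^{7/4}O_p(1)$. Hence $\hat V-V\to0$ in probability.

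*Centering.* For a retained block, let $\zeta_t^0$ and $B_t$ be the sums of $u_g^0$ and $b_g$ over its clusters. Then
$$\zeta_t-\zeta_t^0=\sum_i\bar a_i\otimes(h_0-T)(y_i)-B_t\otimes\frac1{M_t}\sum_i|\bar a_i|h_0(y_i).$$
The weighted average on the right has conditional second moment at most
$$\|h_0\|_F^2\,M_t^{-2}\sum_{g\text{ in block }t}\ell_g^2\le2\sqrt\eta\,\|h_0\|_F^2.$$
Because $\sum_gb_g=0$, the sum of $b_g$ over any one of the $N$ blocks has mean zero and second moment at most $N^{-1}\sum_g|b_g|^2$. Thus $E\sum_t|B_t|^2\le C$. Together with (2), this yields
$$\sum_{t\text{ retained}}E(|\zeta_t-\zeta_t^0|^2\mid\mathcal G)\to0\quad\text{in probability}.\tag{11}$$
The differences in (11) are conditionally independent and centered. So (9)–(11) give $\sum_t\zeta_t-U\to0$, and hence $\sum_t\xi_t-S\to0$, in probability.

*Accumulation of the covariance.* Fix $x\in[0,1]$, and sum $\operatorname{Cov}(u_g^0)$ over the clusters allocated to blocks $t\le xN$. By (9), this sum has mean $xV+o(1)$, and its entries have variance $O(\eta^2)$. By (10), (11) and the Cauchy–Schwarz inequality,
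$$\sum_{t\le xN}\operatorname{Cov}(\xi_t\mid\mathcal G)\to xI\quad\text{in probability}.$$
Both sides increase in $x$, so the convergence is uniform. The conditional value of $\omega$ therefore tends to zero in probability. Result 3.1, applied given $\mathcal G$, shows that $G-\sum_t\xi_t\to0$. Thus $G-S\to0$, and since $G$ is tight, $\tilde Q^2-|S|^2\to0$. ∎

Part (b) shows that exactness costs no Pitman efficiency. Shifts of order $n^{-1/2}$ are contiguous under Assumption 5.1 below. They are also contiguous, for any cluster sizes, in a random intercept model whose i.i.d. residuals have finite Fisher information.

### 4.2 Necessity of the design condition

The next result shows that the chi-square limit can be made exact for every design on which that limit holds throughout the model.

**Result 4.2** *Under Assumption 2.2 the following are equivalent.*

*(i) $\eta_n\to0$.*

*(ii) $\tilde Q^2-|S|^2\to0$ in probability, for every null sequence and every score satisfying Assumption 2.3.*

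*(iii) $|S|^2\xrightarrow{d}\chi^2_r$ for every such sequence and score.*

*If (i) fails, then (iii) already fails for the spatial sign score with $F=N_p(0,I)$.*

*Proof.* Result 4.1 gives (i)⇒(ii)⇒(iii). Now assume (iii) for $F=N_p(0,I)$ and $T(y)=\sqrt p\,y/|y|$. This scaling does not affect $S$, and it gives $\operatorname{Cov}(T)=I$ and $|T|^2=p$.

We use three null sequences. In each, $S=\sum_jX_j$ with independent centered terms, and $\sum_jE|X_j|^6$ is bounded. Rosenthal's inequality then bounds $E|S|^6$, so (iii) implies $E|S|^4\to r^2+2r$. Expanding $E|S|^4$, with $\Sigma_j=\operatorname{Cov}(X_j)$, this means that
$$\sum_j\{E|X_j|^4-(\operatorname{tr}\Sigma_j)^2-2\operatorname{tr}\Sigma_j^2\}\to0.\tag{12}$$

*Independent errors.* Take one term for each observation. Then $V=D\otimes I$, and the sum in (12) is $-2p\sum_i|D^{-1/2}a_i|^4$. Hence $\max_i|a_i|\to0$.

*Pairwise independent errors.* Fix $\delta>0$ and take $n$ so large that $\max_i|a_i|\le\delta$. Order each cluster by decreasing $|a_i|$ and cut it into consecutive pieces, closing a piece as soon as its mass $\sum|a_i|$ reaches $\delta$. Complete pieces have mass in $[\delta,2\delta]$. A cluster may end with one incomplete piece, of mass below $\delta$. Make the pieces independent, with i.i.d. errors in the incomplete ones.

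Consider a complete piece of size $k$, and let $k^*$ be the even one of $k$ and $k+1$. Generate $k^*$ signs $s_i$ as follows. With probability $1/k^*$ they all equal one fair random sign. Otherwise they are uniform among the sign vectors with sum zero. They have mean zero and are uncorrelated, so they are pairwise independent. Keep $k$ of them.

Using the signs of the best coordinate of the $a_i$, choose fixed signs $e_i$ with $|\sum e_ia_i|\ge\delta/(c-1)$. Given the $s_i$, draw the errors independently from $F$ conditioned on the first coordinate having sign $e_is_i$. These errors are pairwise independent with distribution $F$, so again $V=D\otimes I$.

Let $X_j$ be the contribution of piece $j$ to $S$. The $X_j$ are uniformly bounded, and $\operatorname{tr}\Sigma_j\le C\delta\max_i|a_i|\to0$. Since $\sum_j\operatorname{tr}\Sigma_j=r$, (12) gives $\sum_jE|X_j|^4\to0$. For a complete piece of size $k_j$, Jensen's inequality given the signs yields $E|X_j|^4\ge\delta^4/(Ck_j)$. Therefore $\sum_j1/k_j\to0$, the sum being over the complete pieces.

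Every $|a_i|$ in the piece following piece $j$ is at most $2\delta/k_j$. That following piece thus has $\sum|a_i|^2\le4\delta^2/k_j$. Let $\mathcal R$ be the set of observations outside the first piece of their cluster. We conclude that
$$\sum_{i\in\mathcal R}|a_i|^2\to0.\tag{13}$$
A first piece has $\sum|a_i|^2\le2\delta\max_i|a_i|$, so also $\max_gv_g\to0$.

*Errors that sometimes coincide.* Independently in each cluster, let all errors equal a single draw from $F$ with probability $1/4$, and let them be i.i.d. otherwise. Then $V=M\otimes I$, where $M=\frac34D+\frac14\sum_gb_gb_g'$. Take one term $X_g$ for each cluster. By Rosenthal's inequality, $E|X_g|^6\le C(v_g+|b_g|^2)^3$. With $\tilde b_g=M^{-1/2}b_g$,
$$E|X_g|^4\ge\tfrac14p^2|\tilde b_g|^4,\qquad
\operatorname{tr}\Sigma_g\le p\big(\tfrac14|\tilde b_g|^2+Cv_g\big),\qquad
\operatorname{tr}\Sigma_g^2\le(\operatorname{tr}\Sigma_g)^2/p.$$
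The sum in (12) is thus at least $\frac1{16}(3p^2-2p)\sum_g|\tilde b_g|^4-C\max_gv_g$. Hence $\max_g|b_g|\to0$.

To finish, define for $i\in g$
$$\bar a_i=a_i1\{i\notin\mathcal R\}+\frac1{m_g}\sum_{j\in g\cap\mathcal R}a_j.$$
These coefficients have cluster sums $b_g$, and $\sum_{i\in g}|\bar a_i|\le4\delta+|b_g|$. The differences $a_i-\bar a_i$ are the vectors $a_i1\{i\in\mathcal R\}$ centered within clusters, so $\sum_i|a_i-\bar a_i|^2\to0$ by (13). Thus $\limsup\eta_n\le4\delta$ for every $\delta>0$. ∎

It is known that pairwise independence does not ensure a normal limit (Janson 1988). The comparison of successive pieces is a device from sparse recovery (Candès, Romberg and Tao 2006).

As an example, take unit weights and clusters of a common size $m$. Then $\eta_n\to0$ if and only if $m/d\to0$. Sufficiency follows from $\eta_n\le Cm/\sqrt n$. Necessity follows from
$$\sqrt n/C\le\sum_i|a_i|\le\sqrt{n\eta_n}+d\eta_n.$$
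If every cluster is split evenly between two groups, the design limits assumed by NLOP exist however fast $m$ grows. Those limits alone therefore do not imply the chi-square limit of $|S|^2$.

### 4.3 Estimation

Let $\tilde Q^2(\theta)$ be computed after subtracting the group shifts specified by $\theta$. By Result 4.1(a), the set
$$\{\theta:\tilde Q^2(\theta)\le\chi^2_{r,\alpha}\}$$
covers the true group differences with probability exactly $1-\alpha$ under (D1) and (D3). No moments, density or symmetry are needed. By Result 4.1(b), it covers a contiguous false value with the same limiting probability as the set based on $|S|^2$.

## 5 Efficiency Studies

The noncentrality parameter of $Q^2$ depends on the score and the weights. We now find the best value available to any test. Throughout this section the cluster sizes are bounded.

### 5.1 The efficient information

The *type* $\tau$ of a cluster is the list of the group labels of its members. Let $d_\tau$ be the number of clusters of type $\tau$, and let $Y_g$ denote the data of cluster $g$.

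**Assumption 5.1** *Types and reference distribution.* There is a fixed finite set of types, and every group occurs in one of them. For each type, $d_\tau\ge3$ and $d_\tau/n\to\pi_\tau>0$. Under a reference null distribution $P$ satisfying (D1)–(D3), clusters of type $\tau$ have a fixed unknown density $f_\tau$, and $\sqrt{f_\tau}$ has square-integrable weak derivatives.

Let $\mathcal L$ be the Hilbert space of families $s=(s_\tau)$ of centered functions in $L^2(f_\tau)$, with inner product $\langle s,\tilde s\rangle=\sum_\tau\pi_\tau E s_\tau\tilde s_\tau$. We write $s(Y_g)$ for the component of the appropriate type evaluated at $Y_g$. Let $L$ be the likelihood score for $\theta$ at zero. Its $r$ coordinates lie in $\mathcal L$.

A *slot* is a type together with one of its positions, or with an ordered pair of distinct positions. A *comparison* is specified by two slots of the same order and a function
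$$\psi(y)=\frac{\cos(u'y)}{1+|u|}\quad\text{or}\quad\psi(y)=\frac{\sin(u'y)}{1+|u|},$$
where $u$ is a rational vector of dimension $p$ or $2p$. On a set of clusters, its value is the average of $\psi$ in the first slot minus the average of $\psi$ in the second. Under $H_0$, (D1) and (D2), every comparison has mean zero.

Fix an enumeration of the comparisons. The vector of the first $K$ of them can be written as $\sum_\tau\operatorname{ave}_\tau z_\tau(Y_g)$, where $\operatorname{ave}_\tau$ averages over the clusters of type $\tau$. The entries of $z_\tau$ and their first derivatives are uniformly bounded. Put $h_\tau=(z_\tau-Ez_\tau)/\pi_\tau$. Let $\mathcal H\subset\mathcal L$ be the closed span of the coordinates of $h=(h_\tau)$, over all $K$. By the uniqueness of Fourier transforms,
$$s\perp\mathcal H\iff\text{the signed measures }s_\tau f_\tau\text{ have equal marginals in all slots of the same order.}\tag{14}$$
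Let $L^*$ be the coordinatewise projection of $L$ onto $\mathcal H$, and put $I^*=\langle L^*,L^{*\prime}\rangle$.

A *local alternative* $(\theta,s)$, with $s\in\mathcal L$, has group differences $\theta/\sqrt n$ and errors that satisfy (D1)–(D3) for each $n$. The error distribution of a cluster of type $\tau$ must be within $o(1/n)$, in total variation, of a density whose square root is
$$\sqrt{f_\tau}\,\{1+s_\tau/(2\sqrt n)\}+o(n^{-1/2})\quad\text{in }L^2.$$
The shift alternatives of NLOP are included, since a shift common to all groups can be absorbed into $s$.

### 5.2 An exact test that attains the bound

We estimate $L^*$ by least squares on a growing set of comparisons. This follows Chamberlain (1987) and Peng and Schick (2005), who treated bivariate distributions with equal marginals. The use of a small pilot sample follows Bickel (1982).

Put $K=\lceil\log n\rceil$, $N=\lfloor\frac12\min_\tau d_\tau^{3/4}\rfloor$ and $k_\tau=\lfloor d_\tau/N\rfloor-1$. Without looking at the data, form $N$ disjoint blocks, each with $k_\tau$ clusters of every type $\tau$. The remaining clusters, between $N$ and $2N$ of each type, form the pilot sample. Let $\dot z_\tau$ be the derivative of $z_\tau$ with respect to the group shifts. From the pilot sample compute
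$$\hat A=\sum_\tau\operatorname{ave}_\tau\dot z_\tau,\qquad
\hat R=\sum_\tau\frac n{d_\tau}\widehat{\operatorname{Cov}}(z_\tau)+K^{-1}I,\qquad
\hat\Theta=\hat R^{-1}\hat A,\qquad \hat I=\hat A'\hat\Theta,$$
where $\widehat{\operatorname{Cov}}$ is the covariance of the empirical distribution. With $z^{(t)}$ the vector of the first $K$ comparisons on block $t$, put
$$\xi_t=\frac{\sqrt n}N(\hat I+K^{-1}I)^{-1/2}\hat\Theta'z^{(t)}.$$
Since $\hat\Theta'\hat\Theta\le K\hat I$ and $|z^{(t)}|\le2\sqrt K$, we may take $\beta=2K\sqrt n/N$. Let $G_*$ be the vector produced by Section 3, and let $Q_*^2=|G_*|^2$.

**Result 5.1**

*(a) Under $H_0$ and (D1)–(D3), $Q_*^2\sim\chi^2_r$ exactly, whether or not the errors have densities.*

*Under Assumption 5.1 the following also hold.*

*(b) $I^*$ is positive definite, and $Q_*^2\xrightarrow{d}\chi^2_r(\theta'I^*\theta)$ under every local alternative $(\theta,s)$.*

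*(c) Let $\Psi_n$ be any tests with $\limsup E_P\Psi_n\le\alpha$, and let $\lambda>0$. There is a local alternative with $\theta'I^*\theta=\lambda$ under which*
$$\liminf E\Psi_n\le\Pr\{\chi^2_r(\lambda)>\chi^2_{r,\alpha}\}.$$

*(d) Take any score and weights for which Assumption 2.2 holds, $\eta_n\to0$, and $P$ is a null sequence. Under every local alternative $(\theta,s)$, every limiting noncentrality parameter of $|S|^2$ is at most $\theta'I^*\theta$.*

*Proof.* (a) Given the pilot sample, the $\xi_t$ are independent and centered. Result 3.1 applies.

(b) Suppose that $\theta'L^*=0$, so that $\theta'L\perp\mathcal H$. Compare a position in group $k$ with a position in group $c$, using a sine function. This gives $u'\theta_k\int\cos(u'y)\,dF=0$ for all rational $u$, where $\theta_k$ is the part of $\theta$ belonging to group $k$. The integral is nonzero for small $u$, so $\theta_k=0$. Hence $I^*$ is positive definite.

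Now work under $P$. Put
$$R=\langle h,h'\rangle+K^{-1}I,\qquad A=\langle h,L'\rangle=\sum_\tau E\dot z_\tau,\qquad\Theta=R^{-1}A.$$
The $j$th column of $\Theta$ minimizes $\|x'h-L_j^*\|^2+|x|^2/K$ over $x$. Comparison with any fixed finite linear combination shows that $\Theta'h\to L^*$ in $\mathcal L$.

The pilot means and covariances have operator norm errors $O_p(K/\sqrt N)=o_p(1/K)$. Also, $\sum_\tau(n/d_\tau)\operatorname{Cov}(z_\tau)$ lies between $(1\pm o(1))\langle h,h'\rangle$. Since $R\ge K^{-1}I$,
$$|R^{-1/2}\hat RR^{-1/2}-I|\to0,\qquad|R^{-1/2}(\hat A-A)|\to0\quad\text{in probability}.$$
Moreover, $R^{-1/2}A$ is bounded, because $A'R^{-1}A\le\langle L,L'\rangle$. It follows that $|R^{1/2}(\hat\Theta-\Theta)|\to0$ and $\hat I-\langle\Theta'h,L'\rangle\to0$ in probability. Thus $\hat\Theta'h\to L^*$ in $\mathcal L$ and $\hat I\to I^*$, both in probability.

Since $\sum_\tau Ez_\tau=0$,
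$$\frac{\sqrt n}N\sum_t\hat\Theta'z^{(t)}=\sum_\tau\frac{n\pi_\tau}{Nk_\tau}\cdot\frac1{\sqrt n}\sum_g\hat\Theta'h_\tau(Y_g),$$
where the inner sum runs over the clusters of type $\tau$ outside the pilot sample. The factors $n\pi_\tau/(Nk_\tau)$ tend to one, and the pilot sample has $o(n)$ clusters. Conditional second moments therefore show that this expression equals $n^{-1/2}\sum_gL^*(Y_g)+o_p(1)$, and that its conditional covariance tends to $I^*$. Given the pilot sample the $\xi_t$ are i.i.d., so $\omega\to0$ in probability. Also $\beta\to0$. Result 3.1 gives
$$G_*=S_*+o_p(1),\qquad S_*=(nI^*)^{-1/2}\sum_gL^*(Y_g).\tag{15}$$

Consider a local alternative. The discrepancies of order $o(1/n)$ add up to $o(1)$ over the clusters and can be ignored. The mean of the $j$th comparison of the errors is $n^{-1/2}\langle h_j,s\rangle+o(n^{-1/2})$, where $h_j$ is the $j$th coordinate of $h$. This mean is zero, so $s\perp\mathcal H$.

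Translation is continuous in $L^2$, so the shifted densities are differentiable in quadratic mean with score $\theta'L+s$. The standard consequence (van der Vaart 1998, Lemma 25.14), applied to each type, is that the log likelihood ratio with respect to $P$ equals
$$\frac1{\sqrt n}\sum_g(\theta'L+s)(Y_g)-\frac12\|\theta'L+s\|^2+o_p(1).\tag{16}$$
Since $\langle L^*,\theta'L+s\rangle=I^*\theta$, Le Cam's third lemma and (15) give $G_*\xrightarrow{d}N_r(I^{*1/2}\theta,I)$.

(c) Fix $\theta$ and put $s=\theta'(L^*-L)$, which is orthogonal to $\mathcal H$. We first construct a local alternative $(\theta,s)$ whose errors satisfy (D1) and (D2) exactly.

By (14), the signed measures $\nu_\tau=(1+s_\tau/\sqrt n)f_\tau$ have mass one and common marginals of orders one and two. The negative part $\nu_\tau^-$ has mass at most
$$n^{-1}E\,s_\tau^21\{|s_\tau|>\sqrt n\}=o(1/n).$$
Let $m$ be the largest cluster size. Extend each $\nu_\tau^-$ to $m$ rows by appending rows of zeros, and add these measures over all types and all permutations of the rows. The result is an exchangeable measure $\kappa$ of mass $|\kappa|=o(1/n)$. Its marginal $\kappa_\tau$ on as many rows as type $\tau$ has satisfies $\kappa_\tau\ge\nu_\tau^-$. Hence
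$$(\nu_\tau+\kappa_\tau)/(1+|\kappa|)$$
are probability measures, and they satisfy (D1) and (D2).

These measures are within $o(1/n)$ of the normalized positive parts of $\nu_\tau$. The square roots of the latter have the required expansion by dominated convergence, because $|\sqrt{(1+x)_+}-1|\le|x|$. So the local alternative exists, and its score in (16) is $\theta'L^*$.

Pass to a subsequence along which $(\Psi_n,S_*)$ converges in distribution under $P$ to a pair $(\Psi,W)$. Then $W\sim N_r(0,I)$ and $E\Psi\le\alpha$. By (16), the power against the alternative just constructed converges to
$$E\,\Psi\exp(x'W-|x|^2/2),\qquad x=I^{*1/2}\theta.$$
The average of the exponential over the sphere $|x|^2=\lambda$ is an increasing function of $|W|$. By the Neyman–Pearson lemma, the average limiting power is at most that of the test $|W|^2>\chi^2_{r,\alpha}$. Some point of the sphere therefore satisfies the stated bound.

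(d) We have $\max_i|a_i|\le\eta_n+\sqrt{\eta_n}\to0$, and the clusters are bounded, so Lindeberg's condition holds. By (16) and Le Cam's third lemma, each limiting noncentrality parameter is a limit point of
$$\Big|\operatorname{Cov}_P\Big(S,\ n^{-1/2}\sum_g(\theta'L+s)(Y_g)\Big)\Big|^2.$$
Write $\theta'L+s=\theta'L^*+\tilde s$ with $\tilde s\perp\mathcal H$. By (14), $E\,T(y_i)\tilde s(Y_g)$, for $i\in g$, is the same for every observation. Since $\sum_ia_i=0$, the term $\tilde s$ contributes nothing. As $\operatorname{Cov}(S)=I$, what remains is at most $\operatorname{Var}\{n^{-1/2}\sum_g\theta'L^*(Y_g)\}$, which tends to $\theta'I^*\theta$. ∎

Parts (b) and (c) say that the exact test is locally asymptotically maximin, even among tests whose level is only asymptotic. The reduction to a normal testing problem is standard (Choi, Hall and Schick 1996). The step specific to this model is the correction by $\kappa$, which keeps the least favorable distributions within (D1)–(D3).

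### 5.3 Asymptotic relative efficiency

The inequality in (d) can be strict for every score. Let $p=1$, and let each cluster be a pair with one member in each of two groups. Let the errors be $(u+v,u-v)$, where $u$ and $v$ are independent, $v$ is symmetric, and both have smooth positive densities with finite Fisher information.

By (14), $\mathcal H$ consists of the functions that change sign when the two members are exchanged. Hence $L^*=\frac12L_v(v)$, where $L_v$ is the location score of $v$. The efficiency of the unweighted test with score $T$, relative to $Q_*^2$, is the squared correlation between $T(y_1)-T(y_2)$ and $L_v(v)$. It can equal one only if $T(y_1)-T(y_2)$ is almost everywhere a function of $y_1-y_2$. This forces $T$ to be affine, and then $v$ must be normal. So for every nonnormal $v$, the exact test is strictly more efficient than the unweighted test with any score.

## 6 Concluding Remarks

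The exact statistics are randomized, but the randomization can be removed at an arbitrarily small cost. Fix $\delta\in(0,1)$ and reject when
$$\Pr(\tilde Q^2>\chi^2_{r,\alpha(1-\delta)}\mid\mathbf Y)\ge1-\delta.$$
By Markov's inequality this test has level at most $\alpha$ at every sample size. By Result 4.1(b), its limiting power is that of the $|S|^2$ test at level $\alpha(1-\delta)$. The same device applies to $Q_*^2$.

Exactness holds for every null distribution in the model, whereas the power statements are asymptotic and are not uniform in $F$. The block and pilot sizes were chosen to keep the proofs short. We have not studied power in small samples, where the loss may be substantial. Two problems remain open: the best choice of these sizes, and the efficiency bound for unbounded cluster sizes.

## References

Andreella, A., and Finos, L. (2026), "Standardized sign-flipping score tests for fixed effects in multivariate clustered data," arXiv:2604.27907.

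Austern, M., and Mackey, L. (2022), "Efficient concentration with Gaussian approximation," arXiv:2208.09922.

Bickel, P. J. (1982), "On adaptive estimation," *Annals of Statistics*, 10.

Candès, E., Romberg, J., and Tao, T. (2006), "Stable signal recovery from incomplete and inaccurate measurements," *Communications on Pure and Applied Mathematics*, 59.

Chamberlain, G. (1987), "Asymptotic efficiency in estimation with conditional moment restrictions," *Journal of Econometrics*, 34.

Chen, Y., and Eldan, R. (2022), "Localization schemes: a framework for proving mixing bounds for Markov chains," *Proceedings of FOCS 2022*.

Choi, S., Hall, W. J., and Schick, A. (1996), "Asymptotically uniformly most powerful tests in parametric and semiparametric models," *Annals of Statistics*, 24.

Datta, S., and Satten, G. A. (2005), "Rank-sum tests for clustered data," *Journal of the American Statistical Association*, 100.

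Djogbenou, A. A., MacKinnon, J. G., and Nielsen, M. Ø. (2019), "Asymptotic theory and wild bootstrap inference with clustered errors," *Journal of Econometrics*, 212.

Eldan, R. (2013), "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geometric and Functional Analysis*, 23.

Gill, R. D., and Levit, B. Y. (1995), "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, 1.

Hansen, B. E., and Lee, S. (2019), "Asymptotic theory for clustered samples," *Journal of Econometrics*, 210.

Janson, S. (1988), "Some pairwise independent sequences for which the central limit theorem fails," *Stochastics*, 23.

Larocque, D., Nevalainen, J., and Oja, H. (2007), "A weighted multivariate sign test for cluster-correlated data," *Biometrika*, 94.

Martinez-Taboada, D., and Ramdas, A. (2026), "Gaussian-efficient testing by betting on the mean of bounded data," arXiv:2608.21694.

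Nevalainen, J., Larocque, D., Oja, H., and Pörsti, I. (2010), "Nonparametric analysis of clustered multivariate data," *Journal of the American Statistical Association*, 105; arXiv:1803.00293.

Peng, H., and Schick, A. (2005), "Efficient estimation of linear functionals of a bivariate distribution with equal, but unknown, marginals: the least-squares approach," *Journal of Multivariate Analysis*, 95.

Romano, J. P., and Wolf, M. (2000), "Finite sample nonparametric inference and large sample efficiency," *Annals of Statistics*, 28.

Rosner, B., Glynn, R. J., and Lee, M.-L. T. (2003), "Incorporation of clustering effects for the Wilcoxon rank sum test: a large-sample approach," *Biometrics*, 59.

Shafer, G., and Vovk, V. (2001), *Probability and Finance: It's Only a Game!*, Wiley.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge University Press.

Zhang, Z., Ramdas, A., and Wang, R. (2024), "On the existence of powerful p-values and e-values for composite hypotheses," *Annals of Statistics*, 52; arXiv:2305.16539.
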